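# Two-Term Asymptotics of the Semidefinite Relaxation Gap for Indefinite Complex Quadratic Maximization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of $z^HQz$ over vectors $z$ whose $n$ components are $m$-th roots of unity, where $Q$ is Hermitian with zero trace. The case $m=\infty$ stands for unit-modulus components, and for $m=2$ the matrix is taken to be real. Huang and Zhang rounded the semidefinite relaxation of this problem with ratio $1/(40\log n)$. For all sufficiently large $n$ and all $m$, we give a randomized polynomial-time rounding with expected ratio at least
$$\frac{\kappa_m}{\log n-5\log\log n+2\log\min\{m,\sqrt{\log n}\}+C},$$
where $\kappa_2=1$, $\kappa_m=2\cos^2(\pi/m)$ for $m\ge3$, and $C$ is an absolute constant. Relative to the relaxation, the denominator cannot be lowered by more than $\log\log\log n+O(1)$. In particular, the worst-case relaxation gap is $\log n-5\log\log n+O(\log\log\log n)$ for signs and $\frac12\log n-2\log\log n+O(\log\log\log n)$ for the unit circle. This closes the $\log\log n$ gaps in recent estimates of Wu and Yang. For bilinear objectives and $m\geq 3$, we show that passing from the unit circle to the $m$-th roots of unity costs, in the worst case, exactly the factor $\cos(\pi/m)$.

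**Keywords:** indefinite Hermitian matrix, semidefinite programming relaxation, randomized rounding, approximation ratio, Grothendieck constant.

**MSC subject classification:** 90C20, 90C22, 68W25.

## 1 Introduction

Since the work of Goemans and Williamson on Max-Cut [7] and Max-3-Cut [8], semidefinite programming (SDP) has been a standard tool for quadratic maximization over signs and roots of unity. For an indefinite objective the relaxation can lose a factor that grows with the dimension. Logarithmic bounds on this loss in the real case are due to Nemirovski, Roos and Terlaky [18], Megretski [17], and Charikar and Wirth [6]. Alon, Makarychev, Makarychev and Naor [2] proved that the logarithmic order is correct. So, Zhang and Ye [19] treated complex variables of unit modulus. Huang and Zhang [11, Theorem 2.4] treated $m$-th roots of unity and obtained the ratio $1/(40\log n)$.

Let $\Gamma(n,m)$ be the largest possible ratio of the SDP value to the true optimum. The best estimates known to us are those of Wu and Yang [20, Theorem 5.1], which concern signs and the unit circle:
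$$\log n-5\log\log n-\log\log\log n-O(1)\le\Gamma(n,2)\le\log n-\log\log n+O(1),$$
$$\tfrac12\log n-2\log\log n-\tfrac12\log\log\log n-O(1)\le\Gamma(n,\infty)\le\tfrac12\log n+O(1).$$
They determine the leading terms and leave the second terms open.

In this paper we determine both terms, for every $m$. Put
$$\ell(n,m):=\log n-5\log\log n+2\log\min\{m,\sqrt{\log n}\},$$
and let $\kappa_2=1$ and $\kappa_m=2\cos^2(\pi/m)$ for $3\le m\le\infty$. We prove that there are absolute constants $C$ and $n_0$ such that
$$\ell(n,m)-\log\log\log n-C\ \le\ \kappa_m\Gamma(n,m)\ \le\ \ell(n,m)+C \tag{1}$$
for all $n\ge n_0$ and $2\le m\le\infty$. The main contribution is the upper bound, which is achieved by a randomized polynomial-time algorithm. For $m=2$ and $m=\infty$ the lower bound is that of Wu and Yang, and we extend it to all $m$ by a construction of the same kind. We do not optimize $C$ or $n_0$, and we do not remove the triple logarithm.

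The algorithm replaces the truncated Gaussian vector of [6, 11] by a Gaussian walk whose coordinates freeze at a boundary. Such walks come from discrepancy theory (Bansal [4], Lovett and Meka [16]), and Abbasi-Zadeh et al. [1] used them to round SDP solutions. The idea of steering a walk away from the leading eigenvectors of a changing matrix appears in Levy, Ramadas and Rothvoss [15] and in Jones and McPartlon [13]. What is new here is the use of the dual SDP solution to bound the loss of the walk by a geometric mean of two parameters of the instance. Two additional rounding steps gain amounts proportional to these same parameters, and together they pay for the loss.

We also consider bilinear objectives. For these, Huang and Zhang obtained a ratio $\beta\approx0.7118$ over the unit circle, based on Haagerup's work [9]. Over $m$-th roots of unity they obtained $\frac{m^2}{4\pi}(1-\cos\frac{2\pi}m)-1$ in [11], and $\beta\cos^2(\pi/m)$ in the journal version [12]. We obtain $\beta\cos(\pi/m)$ for $m\ge3$ by adapting Krivine's argument [14] for the Grothendieck constant of order two.

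Section 2 presents the algorithm, proves (1), and extends the guarantee to constraints on the squared moduli. Section 3 deals with the bilinear problem. Two probabilistic estimates are proved in the appendices.

**Notation.** Logarithms are natural. We write $v(\mathrm P)$ for the optimal value of a problem (P), $Y\bullet Z=\operatorname{Re}\operatorname{tr}Y^HZ$, and $\|\cdot\|_F$ for the Frobenius norm. For $S\subseteq\{1,\dots,n\}$, $I_S$ is the diagonal projection onto the coordinates in $S$. The set of $m$-th roots of unity is $\mathbf B_m$, the unit circle is $\mathbf B_\infty$, and $P_m$ is the convex hull of $\mathbf B_m$. We set
$$(\mathbf F,\nu,\rho)=(\mathbf R,1,1)\ \text{ if } m=2,\qquad(\mathbf F,\nu,\rho)=(\mathbf C,2,\cos\tfrac\pi m)\ \text{ if } 3\le m\le\infty .$$
Thus $\rho\ge\frac12$ is the inradius of $P_m$ in $\mathbf F$, and $\kappa_m=\nu\rho^2\in[\frac12,2]$. A *standard Gaussian* vector $g$ over $\mathbf F$ has independent $\mathcal N(0,1)$ real coordinates, so that $\mathrm E[gg^H]=\nu I$. The letters $c,C$ denote positive absolute constants that may change from line to line. Running times refer to real arithmetic, with Gaussian sampling and spectral decompositions available.

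## 2 Indefinite complex quadratic maximization

Let $Q\in\mathbf F^{n\times n}$ be a nonzero Hermitian matrix with zero diagonal. We consider
$$\text{(DQP)}\qquad\max\ z^HQz\quad\text{s.t.}\quad z_k\in\mathbf B_m,\ k=1,\dots,n,$$
and its relaxation over Hermitian matrices $Z\in\mathbf F^{n\times n}$,
$$\text{(SDP)}\qquad\max\ Q\bullet Z\quad\text{s.t.}\quad Z_{kk}=1,\ k=1,\dots,n,\quad Z\succeq0 .$$
Deleting the diagonal of a matrix with zero trace changes neither objective, so such matrices are covered. For $m=2$ only $\operatorname{Re}Q$ affects (DQP), which is why $Q$ is then taken to be real. We define $\Gamma(n,m):=\sup_Qv(\mathrm{SDP})/v(\mathrm{DQP})$.

For $\zeta\in\mathbf F$, let $N(\zeta):=\max_u\operatorname{Re}(\bar u\zeta)$, where $u$ runs over the outer unit normals of $P_m$. These are $m$ equally spaced points of the unit circle, or all of it if $m=\infty$. The function $N$ is positively homogeneous and 1-Lipschitz, $N(\zeta)\le|\zeta|$, and $P_m=\{\zeta\in\mathbf F:N(\zeta)\le\rho\}$.

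Put $L:=\log n$ and $\mu:=\min\{m,\sqrt L\}$. For a constant $C_0\ge0$ to be fixed later, let
$$T:=\sqrt{\ell(n,m)+C_0},\qquad T_1:=T+\frac1T,\qquad\delta:=\frac{\mu}{\sqrt L}\,e^{-T^2/2}=e^{-C_0/2}\frac{L^2}{\sqrt n}. \tag{2}$$
The constants $c,C$ below do not depend on $C_0$. We take $n$ large in terms of $C_0$ alone. In particular $\frac34L\le T^2\le L$.

The dual of (SDP) minimizes $\sum_ky_k$ subject to $\operatorname{Diag}(y)\succeq Q$. Both problems are strictly feasible, and $v(\mathrm{SDP})\ge2\max_{k,l}|Q_{kl}|$. So in polynomial time we can find feasible $Z$ and $y$ with $Q\bullet Z\ge(1-\frac1n)\sum_ky_k$. Rescale $Q$ and $y$ so that $\sum_ky_k=1$. Then $v(\mathrm{SDP})\le1$. Write $Z=VV^H$, where $V\in\mathbf F^{n\times n}$ has rows of unit length, and set
$$D:=\operatorname{Diag}(y),\qquad M:=D-Q,\qquad A:=V^HDV .$$
Then
$$M\succeq0,\quad M_{kk}=y_k,\quad A\succeq0,\quad\operatorname{tr}M=\operatorname{tr}A=1,\quad\operatorname{tr}V^HMV\le\tfrac1n. \tag{3}$$

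Split $M=M_0+M_1$, where $M_1$ collects the terms of the spectral decomposition with eigenvalue greater than $n^{-2/3}$. Thus $0\preceq M_0\preceq n^{-2/3}I$ and $\operatorname{rank}M_1\le n^{2/3}$. Let $h_k:=(M_1)_{kk}\in[0,y_k]$ and $J:=\{k:y_k\le n^{-5/6}\}$. The two parameters of the instance are
$$a:=\|A\|_F>0,\qquad\varepsilon:=n^{-1/6}+\sum_{k\in J}h_k .$$
At most $n^{5/6}$ indices lie outside $J$. Applying the Cauchy–Schwarz inequality on $J$ and on its complement gives
$$\sum_{k=1}^n\sqrt{h_k}\le\Big(n\sum_{k\in J}h_k\Big)^{1/2}+n^{5/12}\le\sqrt{2n\varepsilon}. \tag{4}$$

Our first lemma repairs the SDP solution after a set of its rows has been set to zero.

**Lemma 2.1** *For $S\subseteq\{1,\dots,n\}$ let $b(S):=\sum_{k\in S}\sqrt{h_k}$. One can compute in polynomial time an orthogonal projection $\Pi_S$ such that $V_S:=(I-I_S)V\Pi_S$ satisfies*
$$\operatorname{tr}V_S^HQV_S\ \ge\ 1-\frac2n-\sum_{k\in S}y_k-2n^{-2/3}|S|-3\big(a\,b(S)\big)^{2/3}.$$

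**Proof.** Write $b=b(S)$ and $B:=M_1^{1/2}I_SV$. The matrix $B$ is the sum over $k\in S$ of the $k$-th column of $M_1^{1/2}$ times the $k$-th row of $V$. This term has nuclear norm $\sqrt{h_k}$. Hence the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $B$ have sum at most $b$.

Let $r:=\min\{n,\lfloor(b^2/a)^{2/3}\rfloor\}$, and let $\Pi=\Pi_S$ project onto the orthogonal complement of the first $r$ right singular vectors of $B$. If $r<n$, then
$$\|B\Pi\|_F^2=\sum_{i>r}\sigma_i^2\le\sigma_{r+1}\,b\le\frac{b^2}{r+1}\le(ab)^{2/3},$$
and if $r=n$ then $B\Pi=0$. Moreover $\operatorname{tr}A(I-\Pi)\le a\sqrt r\le(ab)^{2/3}$. The rows of $V\Pi$ have length at most one, so
$$\operatorname{tr}V_S^HDV_S\ge\operatorname{tr}A\Pi-\sum_{k\in S}y_k\ge1-(ab)^{2/3}-\sum_{k\in S}y_k .$$
By (3) and the splitting of $M$,
$$\operatorname{tr}V_S^HMV_S\le2\|M^{1/2}V\Pi\|_F^2+2\|M^{1/2}I_SV\Pi\|_F^2\le\frac2n+2n^{-2/3}|S|+2\|B\Pi\|_F^2 .$$
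Subtracting the second estimate from the first proves the lemma. □

We can now state the rounding procedure. Let $\tau:=\frac7{8n}$ and $t_j:=\frac18+j\tau$, so that $t_n=1$.

1. Draw two independent standard Gaussian vectors in $\mathbf F^n$. Let $g_0$ be the one with the larger value of $g^HAg$, and put $\xi^0:=Vg_0/\sqrt8$.
2. For $j=0,\dots,n-1$, let $S_j:=\{k:N(\xi^j_k)>T\}$, draw a new standard Gaussian vector $g_{j+1}$, and put $\xi^{j+1}:=\xi^j+\sqrt\tau\,V_{S_j}g_{j+1}$.
3. If $N(\xi^n_k)\le T_1$ for all $k$, put $x:=\rho\,\xi^n/T_1$. Otherwise put $x:=0$.
4. Let $G:=\{k\in J:|x_k|\le\frac14\}$. Draw the vector $u$ given by Lemma 2.4 below for this $G$, and put $x':=x+u/4$.
5. For $k=1,\dots,n$ in turn, replace $x'_k$ by a point of $\mathbf B_m$ that maximizes the objective with the other coordinates fixed. Output the resulting vector $z$.

A coordinate that enters $S_j$ does not move again during Step 2. The next lemma shows that this is rare, and that it happens mostly in a final time interval of length $O(1/L)$. Its proof is in Appendix A.

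**Lemma 2.2** *For all $k$ and all $0\le j\le n$,*
$$\operatorname{Prob}\{N(\xi^j_k)>T\}\le C\delta\,e^{-L(1-t_j)/4},\qquad\mathrm E|\xi^j_k|^4\le16 .$$
*Moreover, $\operatorname{Prob}\{\max_kN(\xi^n_k)>T_1\}\le3n^{-2}$.*

**Lemma 2.3** *The vector produced by Steps 1 and 2 satisfies*
$$\frac1\nu\,\mathrm E\big[(\xi^n)^HQ\xi^n\big]\ \ge\ 1+\frac a{40}-Ce^{-C_0/3}(a+L\varepsilon)-CL^2n^{-1/6}.$$

**Proof.** Let $g,g'$ be the two vectors drawn in Step 1, and let $W:=g^HAg-g'^HAg'$. Diagonalizing $A$ gives $W=\sum_i\alpha_iW_i$, where the $\alpha_i$ are the eigenvalues of $A$, each repeated $\nu$ times. The $W_i$ are independent, and each is a difference of two independent $\chi_1^2$ variables. They are symmetric, with $\mathrm EW_i^2=4$ and $\mathrm EW_i^4=144$. Hence $\mathrm EW^2=4\nu a^2$ and $\mathrm EW^4\le9(\mathrm EW^2)^2$. Hölder's inequality gives $\mathrm E|W|\ge\frac23\sqrt\nu\,a$, so
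$$\mathrm E[g_0^HAg_0]=\nu+\tfrac12\mathrm E|W|\ge\nu(1+a/5).$$
Since $g_0\in\{g,g'\}$, (3) gives $\mathrm E[g_0^HV^HMVg_0]\le2\nu/n$. Therefore
$$\frac1\nu\,\mathrm E\big[(\xi^0)^HQ\xi^0\big]\ge\frac18+\frac a{40}-\frac1{4n}. \tag{5}$$

Conditionally on the past, iteration $j$ of Step 2 changes the expected objective by $\nu\tau\operatorname{tr}V_{S_j}^HQV_{S_j}$. Put $\delta_j:=C\delta e^{-L(1-t_j)/4}$. By Lemma 2.2 and (4),
$$\mathrm E\sum_{k\in S_j}y_k\le\delta_j,\qquad\mathrm E|S_j|\le n\delta_j,\qquad\mathrm E\,b(S_j)\le\delta_j\sqrt{2n\varepsilon}.$$
Lemma 2.1, Jensen's inequality and (2) now give
$$\mathrm E\operatorname{tr}V_{S_j}^HQV_{S_j}\ge1-CL^2n^{-1/6}-Ce^{-C_0/3}L^{4/3}a^{2/3}\varepsilon^{1/3}e^{-L(1-t_j)/6}.$$
We have $n\tau=\frac78$ and
$$\sum_{j=0}^{n-1}\tau e^{-L(1-t_j)/6}\le\int_0^\infty e^{-Ls/6}\,ds=\frac6L .$$
So Step 2 adds to the left side of (5) at least
$$\frac78-CL^2n^{-1/6}-Ce^{-C_0/3}a^{2/3}(L\varepsilon)^{1/3}.$$
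Finally, $a^{2/3}(L\varepsilon)^{1/3}\le a+L\varepsilon$. □

The gain $a/40$ will pay for the loss proportional to $a$. The next lemma pays for the loss proportional to $\varepsilon$.

**Lemma 2.4** *For every $G\subseteq J$ one can sample in polynomial time a random vector $u\in[-1,1]^n$, supported on $G$, with $\mathrm Eu=0$ and*
$$\mathrm E[u^HQu]\ \ge\ \frac1e\Big(\sum_{k\in G}h_k-4n^{-1/6}\Big).$$

**Proof.** Let $R$ be the real orthogonal projection onto the range of $I_G(\operatorname{Re}M_1)I_G$. Then $R=I_GRI_G$ and
$$\|R\|_F^2=\operatorname{tr}R\le2\operatorname{rank}M_1\le2n^{2/3}.$$
Draw a real Gaussian vector $\gamma\in\mathcal N(0,I_G-R)$, and put $u_k:=e^{-R_{kk}/2}\sin\gamma_k$. Then $|u_k|\le1$, $\mathrm Eu=0$, and $u$ is supported on $G$.

For centered jointly Gaussian $X,Y$ one has $\mathrm E[\sin X\sin Y]=e^{-(\mathrm EX^2+\mathrm EY^2)/2}\sinh\mathrm E[XY]$. Thus, for distinct $k,l\in G$,
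$$\mathrm E[u_ku_l]=-e^{-1}\sinh R_{kl}.$$
For such $k,l$ we also have $|Q_{kl}|=|M_{kl}|\le\sqrt{y_ky_l}\le n^{-5/6}$. Since $|\sinh s-s|\le s^2$ on $[-1,1]$ and $Q$ has zero diagonal,
$$e\,\mathrm E[u^HQu]\ge-Q\bullet R-n^{-5/6}\|R\|_F^2=M\bullet R-D\bullet R-n^{-5/6}\|R\|_F^2 .$$
By the choice of $R$, we have $M\bullet R\ge M_1\bullet R=\sum_{k\in G}h_k$. Also $D\bullet R\le n^{-5/6}\operatorname{tr}R$. The lemma follows. □

**Theorem 2.5** *There are absolute constants $C_0$ and $n_0$ such that, for all $n\ge n_0$ and $2\le m\le\infty$, the above polynomial-time algorithm returns a feasible solution $z$ of (DQP) with*
$$\mathrm E[z^HQz]\ \ge\ \frac{\kappa_m}{\ell(n,m)+C_0+3}\;v(\mathrm{SDP}).$$

**Proof.** Step 3 gives $x\in P_m^n$. For $k\in G$ we have $|x'_k|\le\frac12\le\rho$, and the other coordinates are unchanged in Step 4. So $x'\in P_m^n$. Because $Q$ has zero diagonal, the objective is real-affine in each coordinate. Hence Step 5 does not decrease it.

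Let $\mathcal E$ be the event $\max_kN(\xi_k^n)>T_1$. Since $Q\preceq D$, Lemma 2.2 and the Cauchy–Schwarz inequality give
$$\mathrm E\big[\mathbf 1_{\mathcal E}\,(\xi^n)^HQ\xi^n\big]\le\sum_ky_k\,\mathrm E\big[\mathbf 1_{\mathcal E}|\xi^n_k|^2\big]\le\frac7n .$$
Fix $C_0$ so that the coefficient $Ce^{-C_0/3}$ in Lemma 2.3 is at most $1/300$. Using $\kappa_m=\nu\rho^2$ and $\kappa_mL/T_1^2\le3$, we obtain
$$\mathrm E[x^HQx]\ \ge\ \frac{\kappa_m}{T_1^2}\Big(1+\frac a{40}-\frac{a+L\varepsilon}{300}\Big)-CL^2n^{-1/6}\ \ge\ \frac{\kappa_m}{T_1^2}-\frac\varepsilon{100}-CL^2n^{-1/6}. \tag{6}$$

By Lemma 2.2, $\mathrm E|x_k|^2\le4/T^2$. So for large $n$, each $k\in J$ lies in $G$ with probability at least $\frac12$. As $\mathrm E[u\mid x]=0$, Lemma 2.4 yields
$$\mathrm E[x'^HQx']-\mathrm E[x^HQx]\ \ge\ \frac1{16e}\Big(\frac{\varepsilon-n^{-1/6}}2-4n^{-1/6}\Big)\ \ge\ \frac\varepsilon{100}-n^{-1/6}. \tag{7}$$
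Adding (6) and (7) gives $\mathrm E[z^HQz]\ge\kappa_m/T_1^2-CL^2n^{-1/6}$. Since $T_1^2=T^2+2+T^{-2}$, this is at least $\kappa_m/(T^2+3)$ for large $n$. The theorem follows because $v(\mathrm{SDP})\le1$. □

### 2.1 Tightness of the bound

As in Wu and Yang [20, Section 5.1], we take a frame whose vectors cover a sphere and penalize the orthogonal complement of its range. The symbols $T$, $\delta$ and $V$ are redefined for this subsection. Let
$$T^2:=\ell(n,m)-\log\log L,\qquad\delta:=\frac\mu{\sqrt L}\,e^{-T^2/2}=\frac{L^2\sqrt{\log L}}{\sqrt n},\qquad d:=\lceil L^2\rceil .$$
The following lemma is proved in Appendix B.

**Lemma 2.6** *There are absolute constants $C_1,c_1>0$ such that the following holds for large $n$, with $K:=\lceil C_1d\log L/\delta\rceil$. There is a matrix $V\in\mathbf F^{K\times d}$ with rows of unit length such that every $w\in\mathbf F^d$ with $\|w\|^2=\nu d$ satisfies:*

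(i) $\|Vw\|^2\le\nu K(1+1/L)$;

(ii) $N((Vw)_k)\ge T-1/T$ *for at least $c_1K\delta$ indices $k$.*

**Theorem 2.7** *There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$ and $2\le m\le\infty$,*
$$\kappa_m\Gamma(n,m)\ \ge\ \ell(n,m)-\log\log\log n-C .$$

**Proof.** Let $\Pi$ be the orthogonal projection onto the range of $V$, and put
$$\lambda:=1/\delta,\qquad H:=\Pi-\lambda(I-\Pi),\qquad r:=\lfloor n/K\rfloor .$$
Since $K=O(\sqrt{n\log L})$, we have $\lambda/r=O(L^{-2})$. Form $K$ disjoint groups of $r$ variables each, and let $x_k$ be the average of the variables in group $k$. Define the Hermitian matrix $Q_0$ by $z^HQ_0z=\frac1Kx^HHx$, and obtain $Q$ by deleting its diagonal. This changes the objectives of (DQP) and (SDP) by $-\operatorname{tr}Q_0$, and
$$|\operatorname{tr}Q_0|=\frac{|\operatorname{tr}H|}{Kr}\le\frac\lambda r=O(L^{-2}).$$

Assign the $k$-th row of $V$ to every variable in group $k$, and any unit vector to the unused variables. Their Gram matrix $Z$ is feasible for (SDP), and $Q_0\bullet Z=\frac1K\operatorname{tr}V^HHV=1$. Thus $v(\mathrm{SDP})\ge1-O(L^{-2})$.

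Now let $z$ be feasible for (DQP), so that $x\in P_m^K$. Write $\Pi x=sVw$ with $s\ge0$ and $\|w\|^2=\nu d$. Put $T':=T-1/T$ and $\sigma:=\max\{sT'-\rho,0\}$. For each index $k$ in Lemma 2.6(ii),
$$|x_k-(\Pi x)_k|\ge N((\Pi x)_k)-N(x_k)\ge sT'-\rho .$$
Hence $\frac\lambda K\|(I-\Pi)x\|^2\ge c_1\sigma^2$. Let $\theta:=\nu(1+1/L)/T'^2=\nu/T^2+O(L^{-2})$. By Lemma 2.6(i), and since $s\le(\rho+\sigma)/T'$,
$$\frac1Kx^HHx\le\theta(\rho+\sigma)^2-c_1\sigma^2\le\frac{\theta\rho^2}{1-\theta/c_1}=\frac{\kappa_m}{T^2}+O(L^{-2}).$$
So $v(\mathrm{DQP})\le\kappa_m/T^2+O(L^{-2})$, and $v(\mathrm{DQP})>0$ by Theorem 2.5. Taking the ratio gives $\kappa_m\Gamma(n,m)\ge T^2-O(1)$. □

Theorems 2.5 and 2.7 prove (1). We record the principal cases.

**Corollary 2.8** *As $n\to\infty$, for each fixed finite $m\ge3$,*
$$\begin{aligned}
\Gamma(n,2)&=\log n-5\log\log n+O(\log\log\log n),\\
\Gamma(n,m)&=\frac{\log n-5\log\log n}{2\cos^2(\pi/m)}+O(\log\log\log n),\\
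\Gamma(n,\infty)&=\tfrac12\log n-2\log\log n+O(\log\log\log n).
\end{aligned}$$

The triple logarithm in (1) comes only from the factor $\log L$ in the number of rows in Lemma 2.6. It corresponds to the logarithm in the density of random coverings of a sphere by caps [5]. We do not know whether it is necessary.

### 2.2 Constrained squared modulus

Let $\mathcal F\subseteq\mathbf R^n$ be closed and convex. Huang and Zhang [11, Section 2.1] also considered
$$\text{(DQPC)}\qquad\max\ z^HQz\quad\text{s.t.}\quad z_k\in\mathbf R_+\mathbf B_m,\ k=1,\dots,n,\quad(|z_1|^2,\dots,|z_n|^2)^T\in\mathcal F .$$
Its relaxation (CSDP) maximizes $Q\bullet Z$ subject to $\operatorname{diag}(Z)\in\mathcal F$ and $Z\succeq0$. Their scaling argument carries our bound over to this model.

**Theorem 2.9** *Let $n\ge n_0$ and $2\le m\le\infty$. Given an optimal solution $Z^*$ of (CSDP), one can sample in polynomial time a feasible solution of (DQPC) whose expected value is at least $\frac{\kappa_m}{\ell(n,m)+C_0+3}\,v(\mathrm{CSDP})$.*

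**Proof.** Let $\Lambda$ be the diagonal matrix with $\Lambda_{kk}=\sqrt{Z^*_{kk}}$. Then $Z^*=\Lambda Z\Lambda$ for some $Z\succeq0$ with unit diagonal; where $Z_{kk}^*=0$, use the $k$-th row and column of the identity. So the value of (SDP) for the matrix $\Lambda Q\Lambda$ is at least $v(\mathrm{CSDP})$. Apply Theorem 2.5 to this matrix, taking any feasible $z$ if the matrix is zero, and output $\Lambda z$. □

## 3 Discrete complex bilinear maximization

In this section $3\le m<\infty$ and $Q\in\mathbf C^{p\times q}$. We consider
$$\text{(DBLP)}\qquad\max\ \operatorname{Re}y^HQz\quad\text{s.t.}\quad y\in\mathbf B_m^p,\ z\in\mathbf B_m^q,$$
and the continuous problem (CBLP), in which $\mathbf B_m$ is replaced by $\mathbf B_\infty$. The next lemma follows the Fourier inversion argument that Krivine [14] used for real vectors in the plane, which corresponds to $m=4$.

**Lemma 3.1** *Given $y\in\mathbf B_\infty^p$ and $z\in\mathbf B_\infty^q$, one can sample in expected polynomial time $\hat y\in\mathbf B_m^p$ and $\hat z\in\mathbf B_m^q$ such that*
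$$\mathrm E\big[\overline{\hat y_k}\,\hat z_l\big]=\cos(\pi/m)\,\bar y_kz_l\qquad\text{for all }k,l.$$

**Proof.** Put $\alpha:=\pi/m$ and $\omega:=e^{2\mathbf i\alpha}$. Define $\mathcal R(e^{\mathbf i\theta}):=\omega^t$ for $\theta\in[2t\alpha,2(t+1)\alpha)$, $t\in\mathbf Z$. Since $\mathcal R(\omega\zeta)=\omega\mathcal R(\zeta)$, only frequencies $j\equiv1\pmod m$ occur in the Fourier series of $\mathcal R$. The coefficient at such a $j$ has modulus $\sin\alpha/(\alpha|j|)$. All sums below run over these integers $j$.

For $\theta$ uniform on $[0,2\pi)$ and $|\zeta|=1$, Parseval's identity gives
$$\Delta(\zeta):=\mathrm E\big[\overline{\mathcal R(e^{\mathbf i\theta})}\,\mathcal R(e^{\mathbf i\theta}\zeta)\big]=\sum_j\frac{\sin^2\alpha}{\alpha^2j^2}\,\zeta^j .$$
Directly from the definition of $\mathcal R$, the map $t\mapsto\Delta(e^{\mathbf it})$ is affine on $[0,2\alpha]$, with end values $1$ and $\omega$.

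Let $\phi$ have density $\frac m4\cos\frac{m\phi}2$ on $[-\alpha,\alpha]$. Then $\mathrm Ee^{\mathbf ij\phi}=m^2\cos(j\alpha)/(m^2-4j^2)$. For $j\equiv1\pmod m$ we have $e^{\mathbf ij\alpha}\cos(j\alpha)=e^{\mathbf i\alpha}\cos\alpha$. Therefore
$$\mathrm E\,\Delta(e^{\mathbf i(\phi+\alpha)}\zeta)=e^{\mathbf i\alpha}\psi(\zeta),\qquad\psi(\zeta):=\sum_ja_j\zeta^j,\qquad a_j:=\frac{m^2\sin^2\alpha\cos\alpha}{\alpha^2j^2(m^2-4j^2)}. \tag{8}$$
Here $a_1>0$. For $j\ne1$ we have $a_j<0$, because $|j|\ge m-1>m/2$. At $\zeta=1$ the left side of (8) equals $(1+\omega)/2$, by the affine property and the symmetry of $\phi$. Hence $\sum_ja_j=\cos\alpha$, and the numbers
$$w_1:=\frac{\cos\alpha}{a_1},\qquad w_j:=-\frac{a_j}{a_1}\quad(j\ne1)$$
form a probability distribution.

Draw independent integers from this distribution until the first $1$ appears, and let $s$ be their product. Since $w_1\ge1-4/m^2\ge\frac59$ and $w_j=O(j^{-2})\cdot O(m^2/j^2)$, this takes a bounded expected number of operations. Conditioning on the first draw shows that $f(\zeta):=\mathrm E\psi(\zeta^s)$ satisfies
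$$f(\zeta)=w_1\psi(\zeta)+\sum_{j\ne1}w_jf(\zeta^j).$$
As $\sum_{j\ne1}w_j<1$, this equation has only one bounded solution on the unit circle. The function $\zeta\mapsto\zeta\cos\alpha$ solves it, so $f(\zeta)=\zeta\cos\alpha$.

Finally, with $\theta,\phi,s$ independent, put
$$\hat y_k:=\mathcal R\big(e^{\mathbf i\theta}y_k^s\big),\qquad\hat z_l:=\mathcal R\big(e^{\mathbf i(\theta+\phi+\alpha)}(e^{-\mathbf i\alpha}z_l)^s\big).$$
By (8), $\mathrm E[\overline{\hat y_k}\hat z_l]=e^{\mathbf i\alpha}f(e^{-\mathbf i\alpha}\bar y_kz_l)=\cos\alpha\cdot\bar y_kz_l$. □

We use the following result of Huang and Zhang [11, Theorem 3.3], based on Haagerup [9]. There is a randomized algorithm for (CBLP) whose expected value is $\beta$ times the value of its SDP relaxation, up to the accuracy of the computation. Here $\beta=0.71178\ldots$ is the reciprocal of Haagerup's bound on the complex Grothendieck constant.

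**Theorem 3.2** *For every $3\le m<\infty$ and every $Q$,*
$$v(\mathrm{DBLP})\ge\cos(\pi/m)\,v(\mathrm{CBLP}),$$
*and the factor $\cos(\pi/m)$ is best possible. Moreover, (DBLP) has a randomized approximation algorithm with expected ratio $0.7117\cos(\pi/m)$.*

**Proof.** Apply Lemma 3.1 to an optimal solution of (CBLP) for the inequality, and to the output of the algorithm just quoted for the last assertion. For $p=q=1$ and $Q=e^{\mathbf i\pi/m}$, the two optimal values are $\cos(\pi/m)$ and $1$. □

For $m=3,5,10$ the ratio exceeds $0.355$, $0.575$ and $0.676$. The corresponding ratios in [12] are about $0.178$, $0.466$ and $0.644$. The slightly better continuous rounding of Heilman, Jones and Malavolta [10] can be substituted for that of [11]. For $m=4$, (DBLP) is a real bilinear problem in signs, and the ratio $0.56$ of Alon and Naor [3] remains better than ours.

## A Proof of Lemma 2.2

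For every Borel set $E$, $\operatorname{Prob}\{g_0\in E\}$ is at most twice the standard Gaussian measure of $E$. So the expectation of any nonnegative function of the walk is at most twice its value for the *unselected* walk, in which $g_0$ is standard Gaussian.

Let $\gamma$ be a standard Gaussian variable in $\mathbf F$. The rows of $V$ and of every $V_S$ have length at most one. In the unselected walk, each increment of the $k$-th coordinate therefore has the conditional law of $\sigma\gamma$, where $\sigma$ is determined by the past. We have $\sigma^2=\frac18$ in Step 1 and $\sigma^2\le\tau$ in Step 2.

For convex $f$, the quantity $\mathrm Ef(\zeta+\sigma\gamma)$ is convex in $\zeta$ and nondecreasing in $\sigma\ge0$. We may thus replace the increments, from the last to the first, by independent ones of maximal variance. For the actual walk and every nonnegative convex $f$ this gives
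$$\mathrm Ef(\xi^j_k)\le2\,\mathrm Ef(\sqrt{t_j}\,\gamma). \tag{9}$$
Since $\mathrm E|\gamma|^4\le8$, the moment bound follows.

If $m\le\sqrt L$, let $U$ be the set of outer unit normals of $P_m$. Otherwise let $U$ be the set of $\lceil\sqrt L\rceil$-th roots of unity. In both cases $|U|\le2\mu$. As $\cos(\pi/\sqrt L)\ge1-5/L$ and $T\le\sqrt L$, the inequality $N(\zeta)>T$ implies $\operatorname{Re}(\bar u\zeta)>T-5/\sqrt L$ for some $u\in U$. With $\theta:=T-6/\sqrt L$ we obtain
$$\mathbf 1\{N(\zeta)>T\}\le\sqrt L\sum_{u\in U}\big(\operatorname{Re}(\bar u\zeta)-\theta\big)_+ .$$
The right side is convex. For $X\in\mathcal N(0,1)$ and $0<t\le1$, the usual Gaussian tail estimate gives $\mathrm E(\sqrt t\,X-\theta)_+\le\theta^{-2}e^{-\theta^2/(2t)}$. Also $1/t\ge1+(1-t)$, and $\theta^2\ge T^2-12\ge L/2$ for large $n$. By (9),
$$\operatorname{Prob}\{N(\xi^j_k)>T\}\le\frac{4\mu\sqrt L}{\theta^2}\,e^{-\theta^2/2}\,e^{-\theta^2(1-t_j)/2}\le C\frac\mu{\sqrt L}\,e^{-T^2/2}\,e^{-L(1-t_j)/4}.$$

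For the last assertion, suppose that $|\xi^0_k|\le T$ for all $k$, and that every coordinate increment in Step 2 has modulus at most $1/T$. A coordinate moves only while $N\le T$, and $N$ is 1-Lipschitz. Hence $N(\xi^n_k)\le T_1$ for all $k$. Since $\operatorname{Prob}\{|\gamma|>s\}\le e^{-s^2/2}$, the supposition fails with probability at most
$$2ne^{-4T^2}+n^2e^{-1/(2\tau T^2)}\le2n^{-2}+n^2e^{-n/(2L)}\le3n^{-2}$$
for large $n$. □

## B Proof of Lemma 2.6

Choose the rows of $V$ independently and uniformly from the unit sphere of $\mathbf F^d$. Then $\mathrm E\|\frac dKV^HV-I\|_F^2\le d^2/K$. By Markov's inequality, (i) holds for all $w$ except with probability at most $d^2L^2/K=o(1)$.

Fix $w$ with $\|w\|^2=\nu d$. The variable $\zeta=(Vw)_k$ is distributed as the first $\nu$ coordinates of a uniform point on the sphere of radius $\sqrt{\nu d}$ in $\mathbf R^{\nu d}$. Its density on $\mathbf F$ is
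$$c_{\nu,d}\Big(1-\frac{|\zeta|^2}{\nu d}\Big)^{(\nu d-\nu-2)/2},\qquad\text{where } c_{\nu,d}\to(2\pi)^{-\nu/2}\text{ as }d\to\infty .$$
We have $T^4\le d$, and $\log(1-t)\ge-t-t^2$ for $0\le t\le\frac12$. So this density is at least $ce^{-T^2/2}$ on the set $|\zeta|\le T+2/T$.

Consider the region $T+1/T\le|\zeta|\le T+2/T$. If $m=2$, it has length $2/T\ge\mu/\sqrt L$, and $N(\zeta)\ge T$ throughout. If $m\ge3$, it has area at least $2\pi$. When the argument of $\zeta$ is within $1/T$ of that of an outer normal,
$$N(\zeta)\ge\Big(T+\frac1T\Big)\Big(1-\frac1{2T^2}\Big)\ge T .$$
Such points make up a fraction $\min\{1,m/(\pi T)\}\ge\mu/(\pi\sqrt L)$ of the region. In all cases, therefore,
$$\operatorname{Prob}\{N((Vw)_k)\ge T\}\ge c_0\delta$$
for an absolute constant $c_0>0$.

Put $C_1:=40/c_0$ and $c_1:=c_0/2$. By the Chernoff bound, fewer than $c_1K\delta$ indices satisfy $N((Vw)_k)\ge T$ with probability at most $e^{-c_0K\delta/8}\le L^{-5d}$. The sphere $\|w\|^2=\nu d$ has a $(1/T)$-net with at most $(1+2T\sqrt{\nu d})^{\nu d}\le L^{4d}$ points. With probability $1-o(1)$, every point of the net has at least $c_1K\delta$ such indices. The map $w\mapsto N((Vw)_k)$ is 1-Lipschitz, so (ii) follows for every $w$. Thus (i) and (ii) hold together for some $V$. □
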